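# Rewards Cannot Mix Much Faster Than the Chain: Lower Bounds for Approximate Gradient Methods with Unrestricted Stationary Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marbach and Tsitsiklis reduce the variance of average reward gradient estimates by truncating or discounting sample paths. They control the resulting bias through conditions on the rewards, which can hold even when the Markov chain mixes slowly. We show that this advantage is limited in every finite unichain Markov decision process whose average reward is not constant, once the conditions are imposed on all stationary randomized policies. Let $\Delta$ be the range of the average reward, $G$ the range of the one-stage rewards, and $\tau$ the Cesàro mixing time of any one policy. If the differential rewards vary by at most $\Delta/4$ on a truncation set, the worst-case mean time to reach the set is at least of order $\Delta\tau/G$. If discounting by $\alpha$ approximates the differential rewards within a small constant times $\Delta$, then $(1-\alpha)^{-1}+G/\Delta$ is at least of order $\tau/\log\tau$. If the expected rewards are within $A\beta^k$ of their limit after $k$ steps, then every eigenvalue $\omega\ne1$ of every policy has $|1-\omega|$ at least of order $(1-\beta)\Delta/(A+\Delta)$. All constants are absolute. Examples show that the first and third bounds are tight up to constants, and the second up to the logarithm.

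**Keywords:** Markov decision processes, policy gradient, mixing time, optimal stopping, lower bounds.

## 1 Introduction

We study how short the sample paths used by simulation-based gradient methods can be made. These methods need estimates of the differential rewards of the current policy. Marbach and Tsitsiklis [MT03] proposed two estimates that look less far ahead than a full renewal cycle. One stops at a set $S^*$, and is accurate if the differential rewards are nearly constant on $S^*$. The other uses a discount factor $\alpha$. It is accurate if the expected reward $k$ steps ahead is within $A\beta^k$ of the average reward, and $1-\alpha$ is small enough in terms of $A$ and $\beta$.

Neither condition asks the chain itself to mix, and [MT03] stresses that $\beta$ can be small for a chain that is slow to equilibrate. For a single policy this is clearly so. The conditions, however, must hold for every value of the policy parameter. We ask how much they gain over a mixing assumption when the parametrization is unrestricted, as with a softmax policy that has one parameter for each state-action pair.

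We consider a finite unichain process in which the average reward has range $\Delta>0$, the one-stage rewards have range $G$, and some policy has Cesàro mixing time $\tau$. Up to absolute constants, and with each condition imposed on all stationary randomized policies, we prove the following.

1. If the differential rewards vary by at most $\Delta/4$ on $S^*$, then the worst-case mean time to reach $S^*$ is at least $\Delta\tau/G$.
2. If discounting changes the differential rewards by a vector of span less than $\Delta/320$, and $\tau$ is large, then $(1-\alpha)^{-1}+G/\Delta$ is at least $\tau/\log\tau$.
3. If the rewards converge at the rate $A\beta^k$, then $1-\beta$ is at most $(1+A/\Delta)|1-\omega|$, for every eigenvalue $\omega\neq1$ of every policy.

These statements hold for each individual process, and do not involve the number of states or actions. They concern the accuracy of the differential reward estimates, from which the bias bounds are derived. The gradient bias itself can vanish for other reasons (see Section 8).

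Let us place the results in the literature. Kearns and Singh [KS02] define a mixing time for returns, which can be much smaller than that of the chain. Baxter and Bartlett [BB01] bound the bias of discounting through the spectrum of the chain, and Tadić and Doucet [TD17] study the effect of this bias on the iterates. Later work bounds reward-dependent quantities from above by mixing parameters. The span of the optimal differential reward is at most a constant times the uniform mixing time [WWY22], and Zurek and Chen [ZC26] refine this using the deviation matrix. Lower bounds in terms of mixing, such as those of [JS21, CWCS26], are sample complexity bounds for specially constructed families. We know of no earlier inequality in the reverse direction that holds for every process.

Our main tool is a construction that turns the value function of an optimal stopping problem into the differential reward of a policy. It is related to the description of attainable value functions by Dadashi et al. [DTL19]. The third result also uses the idea of a fixed mode from decentralized control [WD73, AC81], together with Rado's theorem [Rad42].

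Sections 2 and 3 introduce the model and the quantities to be bounded, and Section 4 gives the construction. Sections 5, 6 and 7 contain the three lower bounds and the matching examples. Section 8 discusses the hypotheses. Two longer arguments appear in the appendices.

## 2 Formulation

Consider a Markov decision process with a finite state space $S$, $|S|\ge2$, finitely many actions, and one-stage rewards $g_i(a)$. By a *policy* we mean a stationary randomized policy. A policy $\sigma$ uses the action distribution $\sigma_i$ at state $i$, and determines a transition matrix $P_\sigma$ and a reward vector $g_\sigma$. The state at time $k$ is $i_k$. For a vector $x$, we write $\operatorname{sp}(x)=\max_ix(i)-\min_ix(i)$. Scalars are identified with constant vectors.

**Assumption 1 (Recurrence)** *Every $P_\sigma$ has a single recurrent class.*

Let $\pi_\sigma$ be the stationary distribution and $\lambda_\sigma=\pi_\sigma g_\sigma$ the average reward. The differential reward $v_\sigma$ is defined by

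$$(I-P_\sigma)v_\sigma=g_\sigma-\lambda_\sigma,\qquad \pi_\sigma v_\sigma=0.$$

We set

$$\Delta=\max_\sigma\lambda_\sigma-\min_\sigma\lambda_\sigma,\qquad G=\max_{i,a}g_i(a)-\min_{i,a}g_i(a),$$

so that $\Delta\le G$.

**Assumption 2 (Nontriviality)** *We have $\Delta>0$.*

Both assumptions are in force throughout. We fix an arbitrary policy $\mu$, write $P=P_\mu$, and measure its mixing time by

$$\tau=\max\{\operatorname{sp}(f)\mid \|(I-P)f\|_\infty\le1\}.$$

Our bounds are strongest when $\mu$ is the slowest policy.

The number $\tau$ is equivalent to the averaging time $t_{\rm avg}$ of [CWCS26]. This is the first $n$ at which every row of $C_n=n^{-1}\sum_{k<n}P^k$ is within total variation distance $1/4$ of $\pi_\mu$. Indeed, if $\|b\|_\infty\le1$ and $(I-P)f=b-\pi_\mu b$, then

$$\|C_nb-\pi_\mu b\|_\infty=\|f-P^nf\|_\infty/n\le2\tau/n,$$

so $t_{\rm avg}\le\lceil4\tau\rceil$. Conversely, if $n=t_{\rm avg}$ and $\|(I-P)f\|_\infty\le1$, then $\operatorname{sp}(f)\le n+\operatorname{sp}(C_nf)\le n+\operatorname{sp}(f)/2$, so $\tau\le2t_{\rm avg}$.

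By the definition of $\tau$, there is a vector $f$, fixed from now on, with

$$\min_if(i)=0,\qquad\max_if(i)=1,\qquad\|(I-P)f\|_\infty\le1/\tau. \tag{1}$$

## 3 Background

For a nonempty set $S^*\subset S$, let $\hat T=\min\{k>0\mid i_k\in S^*\}$, and define

$$h(S^*)=\sup_{\sigma,i}E_\sigma[\hat T\mid i_0=i],\qquad \epsilon(S^*)=\sup_\sigma\max_{i,j\in S^*}|v_\sigma(i)-v_\sigma(j)|.$$

The practical rule of [MT03, Eq. (8)] is to choose $S^*$ so that both numbers are small. The gradient bias is then bounded by a multiple of $\epsilon(S^*)$.

For $\alpha\in[0,1)$, define

$$v_{\alpha,\sigma}=\sum_{k\ge0}\alpha^k(P_\sigma^kg_\sigma-\lambda_\sigma),\qquad e(\alpha)=\sup_\sigma\operatorname{sp}(v_\sigma-v_{\alpha,\sigma}).$$

Proposition 7 of [MT03] assumes that, for some $A$ and some $\beta\in[0,1)$,

$$\|P_\sigma^kg_\sigma-\lambda_\sigma\|_\infty\le A\beta^k,\qquad\text{for all }\sigma\text{ and all }k\ge0. \tag{2}$$

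The part of the bias that is due to discounting is controlled there through the estimate

$$e(\alpha)\le\frac{2A\beta(1-\alpha)}{(1-\beta)(1-\alpha\beta)}. \tag{3}$$

A further nonnegative term, which we do not study, accounts for resets at a recurrent state.

In [MT03], the policies range over a parametrized family. The quantities inside the suprema defining $\epsilon(S^*)$ and $e(\alpha)$, and the left side of (2), are continuous in $\sigma$. Our definitions therefore agree with theirs for any family that is dense in the set of all policies, such as the unrestricted softmax family.

## 4 Policies with Prescribed Differential Rewards

Changing the sign of all rewards does not affect any quantity that we wish to bound. We may therefore fix a policy $\nu$ with

$$\lambda_\nu-\lambda_\mu\ge\Delta/2,$$

and we let $w=v_\nu-v_\mu$. We write $E_i$ for the expectation under $\mu$, starting from state $i$.

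### 4.1 An Optimal Stopping Problem

Given a cost $c>0$ and a vector $\psi$, define

$$u_{c,\psi}(i)=\sup_DE_i\big[(w+\psi)(i_D)-cD\big],\qquad n_{c,\psi}=(I-P)u_{c,\psi}+c,$$

where $D\ge0$ ranges over stopping times with finite mean. This is a stochastic shortest path problem, and we use the following standard facts [BT91]. We have

$$u_{c,\psi}=\max\{w+\psi,\;Pu_{c,\psi}-c\}.$$

The first entrance time to the stopping set $\{u_{c,\psi}=w+\psi\}$ has finite mean and is optimal. In particular, $n_{c,\psi}$ is nonnegative and vanishes outside the stopping set.

When $\psi=0$, we write $u_c$ and $n_c$, and denote the stopping set by $B_c$ and its entrance time by $D_c$. Since $\min w\le u_c(i)\le\max w-cE_i[D_c]$, we have

$$\operatorname{sp}(u_c)\le\operatorname{sp}(w),\qquad E_i[D_c]\le\operatorname{sp}(w)/c. \tag{4}$$

**Lemma 1** *Let $0<c<c'$.*

*(a) We have $(c'-c)E_i[D_{c'}]\le u_c(i)-u_{c'}(i)\le(c'-c)E_i[D_c]$.*

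*(b) We have $B_c\subset B_{c'}$ and $n_c\le n_{c'}$.*

*(c) If $\|(I-P)\psi\|_\infty\le\rho<c$, then $u_{c+\rho}\le u_{c,\psi}-\psi\le u_{c-\rho}$.*

**Proof:** For (a), use the optimal stopping time of each problem in the other one. For (b), the inequalities $w\le u_{c'}\le u_c$ show that $B_c\subset B_{c'}$, and that $z=u_c-u_{c'}\ge0$ vanishes on $B_c$. On $B_c$, we thus have $n_{c'}-n_c=c'-c+Pz>0$. Outside $B_c$, we have $n_c=0\le n_{c'}$. Part (c) follows from $|E_i[\psi(i_D)]-\psi(i)|\le\rho E_i[D]$. □

### 4.2 The Associated Policy

For $t\in[0,1]^S$, let $\sigma(t)$ be the policy that uses $(1-t_i)\mu_i+t_i\nu_i$ at state $i$.

**Lemma 2** *Suppose that $c+\operatorname{sp}(\psi)\le\Delta/2-\delta$, where $c,\delta>0$. Then there is a vector $t$, with $0\le t_i<1$ and $t_i\le n_{c,\psi}(i)/\delta$, such that $\sigma=\sigma(t)$ satisfies*

$$\lambda_\sigma=\lambda_\mu+c,\qquad v_\sigma=v_\mu+u_{c,\psi}+\text{constant}.$$

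*Furthermore, $g_\nu+P_\nu v_\sigma>g_\mu+Pv_\sigma$ at every state with $t_i>0$.*

**Proof:** Let $x=v_\mu+u_{c,\psi}$ and $n=n_{c,\psi}$. We have

$$g_\mu+Px-x-(\lambda_\mu+c)=-n.$$

Let $d=g_\nu+P_\nu x-x-(\lambda_\mu+c)$. Suppose that $n(i)>0$. Then $i$ lies in the stopping set, so the inequality $x\ge v_\nu+\psi$ is an equality at $i$. Hence

$$d(i)\ge\lambda_\nu-\lambda_\mu-c+(P_\nu\psi-\psi)(i)\ge\delta.$$

Set $t_i=n(i)/(n(i)+d(i))$ at such states, and $t_i=0$ elsewhere. Then $g_\sigma+P_\sigma x-x=\lambda_\mu+c$, which identifies $\lambda_\sigma$ and, up to a constant, $v_\sigma$. The difference in the last assertion equals $n(i)+d(i)>0$. □

The idea of the next two sections is to take $\psi$ proportional to the vector $f$ in (1). By Lemma 1(c), such a perturbation passes almost unchanged into $u_{c,\psi}$. A slowly varying function of the chain thus shows up in the differential reward of some policy, even if the rewards of $\mu$ do not reveal it.

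## 5 A Lower Bound for Truncated Sample Paths

**Proposition 1** *Let Assumption 1 (Recurrence) and Assumption 2 (Nontriviality) hold. For every nonempty set $S^*$ with $h(S^*)<\infty$, we have*

$$\epsilon(S^*)\ge\Delta\left(\frac12-4\sqrt{\frac{G\,h(S^*)}{\Delta\tau}}\right).$$

*In particular, if $\epsilon(S^*)\le\Delta/4$, then $h(S^*)\ge\Delta\tau/(256\,G)$.*

**Proof:** Write $h=h(S^*)$, $\epsilon=\epsilon(S^*)$, and $x=Gh/(\Delta\tau)$. Note that $1/\tau\le h/\tau\le x$. We may assume that $x<1/64$ and $\epsilon\le\Delta/2$.

For any policy $\sigma$,

$$v_\sigma(i)=E_\sigma\Big[\sum_{k<\hat T}(g_\sigma(i_k)-\lambda_\sigma)+v_\sigma(i_{\hat T})\;\Big|\;i_0=i\Big].$$

The summands lie in a fixed interval of length $G$ that contains zero. Thus $\operatorname{sp}(v_\sigma)\le Gh+\epsilon\le3Gh/2$, and $\operatorname{sp}(w)\le3Gh$.

By (1), we have $|E_i[f(i_{\hat T})]-f(i)|\le x$ for all $i$. Hence there are states $j,j'\in S^*$ with $f(j)-f(j')\ge1-2x$.

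Let

$$c_0=\Delta\sqrt{3x},\qquad b=\Delta\big(\tfrac12-\sqrt{3x}-x\big)>0,\qquad c=c_0+b/\tau.$$

Then $c+b<\Delta/2$, so Lemma 2 applies to $u^+=u_{c,bf}$ and to $u^-=u_{c,-bf}$. Up to a constant, $u^+-u^-$ is the difference of two differential rewards. It therefore varies by at most $2\epsilon$ on $S^*$.

By Lemma 1(c), both $u^+-bf$ and $u^-+bf$ lie between $u_{c_0+2b/\tau}$ and $u_{c_0}$. Lemma 1(a) and (4) give

$$\|u^+-u^--2bf\|_\infty\le\frac{2b}{\tau}\cdot\frac{3Gh}{c_0}=2b\sqrt{3x}.$$

Comparing the states $j$ and $j'$, we obtain

$$\epsilon\ge b\big(1-2x-2\sqrt{3x}\big)=\frac\Delta2\big(1-2x-2\sqrt{3x}\big)^2\ge\Delta\big(\tfrac12-4\sqrt x\big).\qquad\square$$

The next two examples show that the constant $1/2$ is exact, and that the order $\Delta\tau/G$ cannot be raised.

**Example 1** There are two states and three actions, and $p\in(0,1/2]$. Action $0$ earns nothing and changes the state with probability $p$. Actions $+$ and $-$ earn $+1$ and $-1$, and change the state with probability $1-p$. Then $\Delta=G=2$, and the policy $\mu$ that always uses action $0$ has $\tau=1/p$.

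Under any policy, the probability $q_i$ of leaving state $i$ is at least $p$, and at least $(1-p)|g_\sigma(i)|$. Therefore,

$$|v_\sigma(1)-v_\sigma(2)|=\frac{|g_\sigma(1)-g_\sigma(2)|}{q_1+q_2}\le\frac1{1-p}. \tag{5}$$

The set $S^*=S$ has $h(S^*)=1$ and $\epsilon(S^*)\le\Delta/(2-2p)$. As $p\to0$, this bound tends to $\Delta/2$ while $\tau\to\infty$.

**Example 2** Let $S=\{0,1,2\}$, $p\in(0,1/2]$, and $\beta\in[0,1)$. Under all actions, the transition matrix is $\beta I+(1-\beta)Q$, where

$$Q=\begin{pmatrix}p&(1-p)/2&(1-p)/2\\p&1-p&0\\p&0&1-p\end{pmatrix}.$$

At state $0$, the action selects a reward of $0$ or $1$. The other states earn nothing. Then $G=1$ and $\Delta=p$. Since $Qg_\sigma=\lambda_\sigma$, condition (2) holds with this $\beta$ and with $A=1$. The vector $(0,1,-1)$ is an eigenvector with eigenvalue $1-(1-\beta)p$, so

$$\tau\ge\frac{2}{(1-\beta)p}.$$

For $S^*=\{1,2\}$, symmetry gives $\epsilon(S^*)=0$, while $h(S^*)\le2/(1-\beta)\le\Delta\tau/G$.

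## 6 A Lower Bound for Discounting

Eq. (5) shows that a uniform bound on $\operatorname{sp}(v_\sigma)$ puts no limit on $\tau$. The situation changes if the Poisson equation is solved once more, with $v_\sigma$ as the reward. For $\tau>512$, let

$$L=\frac{\tau}{2\cdot10^5\,\log_2\tau}.$$

We have not tried to optimize the numerical constants.

**Lemma 3** *Let $\tau>512$. Suppose that, for every policy $\sigma$, there are vectors $r_\sigma$ and $s_\sigma$ with*

$$v_\sigma=r_\sigma+(I-P_\sigma)s_\sigma,\qquad\operatorname{sp}(r_\sigma)\le\Delta/320,\qquad\operatorname{sp}(s_\sigma)\le W.$$

*Then $W\ge\Delta L$.*

The proof is given in Appendix A.

**Proposition 2** *Let Assumption 1 (Recurrence) and Assumption 2 (Nontriviality) hold, and let $\tau>512$.*

*(a) For every $\alpha\in[0,1)$,*

$$e(\alpha)\ge\min\left\{\frac{\Delta}{320},\;\frac{1-\alpha}{3}\,(\Delta L-G)\right\}.$$

*(b) If $\|P_\sigma^kg_\sigma-\lambda_\sigma\|_\infty\le A_k$ for all policies $\sigma$ and all $k\ge0$, then*

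$$\sum_{k\ge0}(k+1)A_k\ge\frac{\Delta L}{2}.$$

*In particular, condition (2) implies that $A/(1-\beta)^2\ge\Delta L/2$.*

**Proof:** (a) Suppose that $e(\alpha)\le\Delta/320$, and let $r=v_\sigma-v_{\alpha,\sigma}$. Since $(I-\alpha P_\sigma)v_{\alpha,\sigma}=(I-P_\sigma)v_\sigma$, we have $(I-\alpha P_\sigma)r=(1-\alpha)P_\sigma v_\sigma$. This has two consequences:

$$\operatorname{sp}(v_\sigma)\le G+\operatorname{sp}(P_\sigma v_\sigma)\le G+\frac{2e(\alpha)}{1-\alpha},\qquad v_\sigma=r+(I-P_\sigma)\Big(v_\sigma+\frac{\alpha r}{1-\alpha}\Big).$$

Lemma 3 now gives $G+3e(\alpha)/(1-\alpha)\ge\Delta L$.

(b) If the sum is finite, apply Lemma 3 with $r_\sigma=0$ and $s_\sigma=\sum_k(k+1)(P_\sigma^kg_\sigma-\lambda_\sigma)$. □

Part (a) assumes nothing about the convergence of the rewards. It therefore limits every possible replacement for the estimate (3).

To see that part (a) is tight up to the logarithm, return to Example 1. With $\omega=1-q_1-q_2$, we have

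$$\operatorname{sp}(v_\sigma-v_{\alpha,\sigma})=\operatorname{sp}(v_\sigma)\frac{|\omega|(1-\alpha)}{1-\alpha\omega}.$$

Since $1-\alpha\omega\ge\max\{1-\alpha,2p\}$, Eq. (5) yields

$$e(\alpha)\le\Delta\min\{1,(1-\alpha)\tau/2\},\qquad\text{for all }\alpha.$$

In Example 2 with $\beta=0$, we have $e(\alpha)=0$ although $\tau$ can be arbitrarily large, so the term $G$ cannot be dropped. In the same example, $A/(1-\beta)^2=1\le\Delta\tau/2$. Thus part (b) is also tight up to the logarithm.

## 7 A Lower Bound on the Rate $\beta$

We now compare $\beta$ directly with the spectrum of the chain. In this comparison there is no logarithm, and $1-\beta$ appears to the first power.

**Proposition 3** *Let Assumption 1 (Recurrence), Assumption 2 (Nontriviality), and condition (2) hold. For every policy $\mu$ and every eigenvalue $\omega\ne1$ of $P_\mu$,*

$$1-\beta\le32000\Big(1+\frac A\Delta\Big)|1-\omega|.$$

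Example 2 has $1-\beta=(A/\Delta)|1-\omega|$. The bound is thus tight up to a constant for every $\beta$ and every ratio $A/\Delta\ge2$.

The proof has two parts. We first show that an eigenvalue which the rewards do not reveal survives every one-state change of policy that matters to the rewards. We then show that an eigenvalue shared by many policies cannot be close to $1$. Let $V_{\alpha,\sigma}=(I-\alpha P_\sigma)^{-1}g_\sigma$.

**Lemma 4** *Let (2) hold. Suppose that the policies $\sigma^0$ and $\sigma^1$ differ at a single state, and that $V_{\alpha,\sigma^0}\ne V_{\alpha,\sigma^1}$ for some $\alpha\in(0,1)$. Then every eigenvalue $\omega\ne1$ of $P_{\sigma^0}$ with $|\omega|>\beta$ is an eigenvalue of $P_{\sigma^1}$.*

**Proof:** For $t\in[0,1]$, let $P_t$ and $g_t$ correspond to the policy $(1-t)\sigma^0+t\sigma^1$. By Cramer's rule,

$$(zI-P_t)^{-1}g_t=N_t(z)/\chi_t(z),\qquad\chi_t(z)=\det(zI-P_t),$$

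where $N_t$ is a vector of polynomials. Only one row of each determinant depends on $t$, so $N_t$ and $\chi_t$ are affine in $t$. By (2), the left side has no pole in $|z|>\beta$, except possibly at $z=1$. Hence $N_t$ vanishes at every other zero of $\chi_t$ in that region.

Suppose that $\chi_1(\omega)\ne0$. For small $t>0$, the polynomial $\chi_t$ then has a zero $\omega_t\ne\omega$, with $\omega_t\to\omega$ as $t\to0$. Both $(1-t)\chi_0+t\chi_1$ and $(1-t)N_0+tN_1$ vanish at $\omega_t$, and therefore so does $\chi_0N_1-\chi_1N_0$. Having infinitely many zeros, this polynomial vector is identically zero. Taking $z=1/\alpha$ gives $V_{\alpha,\sigma^0}=V_{\alpha,\sigma^1}$, a contradiction. □

For $B\subset S$, let $\mathcal K_B$ be the set of policies $\sigma(t)$ with $t_i=0$ outside $B$.

**Lemma 5** *Suppose that $\operatorname{sp}(v_\sigma)\le H$ for all $\sigma\in\mathcal K_B$, and that the average rewards of two policies in $\mathcal K_B$ differ by $c>0$. If $\omega\ne1$ is an eigenvalue of $P_\sigma$ for every $\sigma\in\mathcal K_B$, then*

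$$|1-\omega|>\frac{c}{4000(H+c)}.$$

The proof is given in Appendix B.

**Proof of Proposition 3:** If $|\omega|\le\beta$, then $|1-\omega|\ge1-\beta$ and we are done. Let $|\omega|>\beta$. Apply Lemma 2 with $\psi=0$ and $c=\delta=\Delta/4$, to obtain a policy $\sigma=\sigma(t)$. Let $B=\{i\mid t_i>0\}$, which is nonempty because $\lambda_\sigma\ne\lambda_\mu$.

We have $V_{\alpha,\sigma}-\lambda_\sigma/(1-\alpha)\to v_\sigma$ as $\alpha\to1$. By the last assertion of Lemma 2, we can fix $\alpha\in(0,1)$ so that

$$g_\nu+\alpha P_\nu V_{\alpha,\sigma}>g_\mu+\alpha PV_{\alpha,\sigma}\qquad\text{on }B.$$

By continuity, the same holds for $\sigma'=\sigma(t')\in\mathcal K_B$, whenever $t'$ lies in a small neighborhood of $t$ in $(0,1)^B$.

For such a $t'$, consider the discounted problem in which the only choices are between $\mu_i$ and $\sigma'_i$, at the states $i\in B$. The displayed inequality shows that $\sigma'$ is its unique optimal policy. Policy iteration, with one state switched at a time, leads from $\mu$ to $\sigma'$, and each switch changes the discounted value. By Lemma 4, $\omega$ is an eigenvalue of $P_{\sigma'}$.

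The polynomial $t'\mapsto\det(\omega I-P_{\sigma(t')})$ thus vanishes on an open subset of $\mathbb R^B$, and hence everywhere. Lemma 5 applies with $c=\Delta/4$ and $H=2A/(1-\beta)$, and gives

$$|1-\omega|>\frac{\Delta}{4000(4H+\Delta)}\ge\frac{(1-\beta)\Delta}{32000(A+\Delta)}.\qquad\square$$

## 8 The Role of the Hypotheses

*Randomization is needed.* Modify Example 1 so that the actions $\pm$ change the state with probability $1/2$. Every deterministic policy then satisfies the inequality in (2) with $A=2$ and $\beta=1/2$. Yet $\Delta=2$, $\tau=1/p$, and $1-2p$ is an eigenvalue of $P_\mu$.

*Policies must be able to distinguish the states.* Take a process with positive transition probabilities, and append to its state an independent bit that flips with a tiny probability. For policies that ignore the bit, the expected and differential rewards are unchanged, while $\tau$ is arbitrarily large. The conditions of [MT03] can thus be arbitrarily weaker than mixing when each parameter is shared by just two states.

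*The bias of a particular parametrization can be smaller.* If the actions do not affect the transitions, then errors in the differential rewards cause no bias at all. However, the bounds of [MT03] considered here use only the size and the number of the nonzero derivatives $\nabla P_{ij}$, and such a bound cannot avoid $e(\alpha)$. To see this, suppose that all transition probabilities are positive. Add a parameter $\phi$ that moves probability $\eta\sin(C\phi/\eta)$ from state $j'$ to state $j$ in every row, where $\eta$ is arbitrarily small. At $\phi=0$, the discounted gradient estimate without resets has a bias in this coordinate equal to

$$C\big[(v_{\alpha,\sigma}-v_\sigma)(j)-(v_{\alpha,\sigma}-v_\sigma)(j')\big].$$

The supremum of this expression over $\sigma$, $j$ and $j'$ is $Ce(\alpha)$.

## 9 Conclusions

In a finite unichain process with nonconstant average reward, the conditions that justify truncation and discounting force the chain to mix, if they hold with sufficient accuracy for all stationary randomized policies. Our bounds show how the remaining gain depends on the ratio of the reward scale to $\Delta$. An unbounded gain at a fixed ratio requires a restricted family of policies.

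Two questions remain. We do not know whether the logarithm in Proposition 2 is necessary. Nor do we know whether, under (2), the time $\tau$ itself obeys a bound that is nearly linear in $1/(1-\beta)$, as the numbers $1/|1-\omega|$ do by Proposition 3.

## A Proof of Lemma 3

Scale the rewards so that $\Delta=8$. Let

$$\kappa=1/40,\qquad h=\max\{2,W/\kappa\},\qquad k=\lceil\log_2h\rceil,\qquad\ell=16hk.$$

We will show that

$$\tau<16\ell=256hk. \tag{6}$$

This implies the lemma. Indeed, $\tau>512$ then rules out $h=2$, so $h=320W/\Delta$. Moreover, $\tau<512h\log_2h$ gives $h\ge\tau/(512\log_2\tau)$, and hence $W\ge\Delta L$.

We have $\operatorname{sp}(r_\sigma)\le\kappa$ and $\operatorname{sp}(s_\sigma)\le\kappa h$. Thus $\operatorname{sp}(v_\sigma)\le\kappa+2\kappa h\le h/2$, and $\operatorname{sp}(w)\le h$. Lemma 2 applies with $\delta=1$ whenever $c+\operatorname{sp}(\psi)\le3$. We call the resulting pairs $(u_{c,\psi},n_{c,\psi})$ *admissible*. We also call the pair $(0,0)$ admissible; it corresponds to $\sigma=\mu$.

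For a nonnegative row vector $y$, let $|y|$ be its total mass. We call $y$ *slow* if $|y|\le1$ and $\|y(I-P)\|_1\le2/h$.

**Lemma 6** *For any admissible pairs $(u,n)$ and $(u',n')$, there is a constant $m$ such that every slow $y$ satisfies*

$$\big|\,y(u-u')-m|y|\,\big|\le\kappa\big(3+h\,y(n+n')\big).$$

**Proof:** Let $\sigma=\sigma(t)$ correspond to $(u,n)$. Since $t\le n$, we have $\|y(I-P_\sigma)\|_1\le2/h+2yn$. The entries of $y(I-P_\sigma)$ sum to zero, so

$$|y(I-P_\sigma)s_\sigma|\le\kappa(1+h\,yn).$$

If $m_\sigma$ is the midpoint of the range of $r_\sigma$, it follows that $\big|yv_\sigma-m_\sigma|y|\big|\le\kappa(3/2+h\,yn)$. Combine this with the corresponding estimate for $(u',n')$. □

We produce slow vectors as follows. Let $N$ be independent of the chain, with $\Pr(N=j)=h^{-1}(1-1/h)^j$ for $j\ge0$. For $B\subset S$, let $T_B\ge0$ be the entrance time to $B$ under $\mu$, and define

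$$K_B(i,j)=\Pr(i_N=j,\;N<T_B\mid i_0=i),\qquad R=K_\emptyset.$$

If $x\ge0$ and $|x|\le1$, then $y=xK_B$ vanishes on $B$. It satisfies $y\le xR$ and $y\le x/h+(1-1/h)yP$. Hence

$$y(I-P)\le(x-yP)/h\le x/h, \tag{7}$$

with equality in the first inequality when $B=\emptyset$. Since the entries of $y(I-P)$ sum to zero, $y$ is slow.

Define

$$c^*=\inf\{c\ge1/h\mid\max_iE_i[D_c]\le\ell\},\qquad u=u_{c^*},\qquad n=n_{c^*}.$$

By (4), we have $1/h\le c^*\le1$. In the first two steps, we construct from any initial state a slow vector on which $n$ is small. In the third, we use these vectors to detect a perturbation by $f$. We write $\mathbf e_i$ for the unit row vector at state $i$.

**Step (1): A first bound on $n$.** Let $X_j=\operatorname{sp}(R^ju)$. For $y=\mathbf e_iR^j$, with $j\ge1$, the equality case of (7) gives

$$h\,yn=hc^*+(\mathbf e_i-\mathbf e_iRP)R^{j-1}u\le hc^*+X_{j-1}.$$

Apply Lemma 6 to $(u,n)$ and $(0,0)$. Since $hc^*\ge1$, we get

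$$X_j\le2\kappa(3+hc^*+X_{j-1})\le(hc^*+X_{j-1})/2.$$

As $X_0\le h$, it follows that $X_k\le hc^*+1\le2hc^*$. Thus, for every $i$, the vector $y_0=\mathbf e_iR^{k+1}$ satisfies $y_0n\le3c^*$.

**Step (2): Reducing the bound.** Let $\gamma_j=2^{-j}c^*$, and let $J\ge0$ be the smallest integer with $h\gamma_J\le1$. Then $J\le k$. We construct slow vectors $y_1,\ldots,y_J$ such that

$$y_jn\le4\gamma_j,\qquad y_j\le y_{j-1}R,\qquad|y_j|\ge|y_{j-1}|-4h/\ell. \tag{8}$$

Fix $j$ with $1\le j\le J$. Write $\gamma=\gamma_j$, $c=c^*-\gamma>0$, and $B=B_c$. Note that $h\gamma>1/2$ and $c^*>1/h$. Let

$$Z=\max_i(u_c-u)(i),\qquad\zeta=Z-(u_c-u).$$

For $c'$ slightly smaller than $c^*$, we have $\max_iE_i[D_{c'}]>\ell$. Lemma 1(a) then gives $Z\ge(c'-c)\ell$, and therefore $Z\ge\gamma\ell$.

The vector $\zeta$ is nonnegative, vanishes at some state $i^\circ$, and equals $Z$ on $B$. By Lemma 1(b),

$$n-n_c=\gamma+(I-P)\zeta\ge0.$$

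Let $y=xK_B$, with $x\ge0$ and $|x|\le1$. Since $P\zeta\le\zeta+\gamma$, optional stopping at $\min\{N,T_B\}$ gives

$$y\zeta+Z(|x|-|y|)\le x\zeta+\gamma h. \tag{9}$$

Since $yn_c=0$, Eq. (7) gives

$$yn=\gamma|y|+y(I-P)\zeta\le\gamma+x\zeta/h. \tag{10}$$

Next, apply Lemma 6 to $(u,n)$ and $(u_c,n_c)$. There is a constant $m$ such that, for all slow $y$,

$$\big|\,y\zeta-m|y|\,\big|\le\kappa(3+2h\,yn). \tag{11}$$

To bound $m$, take $y=\mathbf e_{i^\circ}K_B$. By (9) and (10), we have $y\zeta\le\gamma h$, $|y|\ge1-h/\ell\ge15/16$, and $yn\le\gamma$. Using $3<6\gamma h$ in (11), we obtain $m|y|\le(1+8\kappa)\gamma h$, and so $m\le2\gamma h$.

By Step (1) or by induction, $y_{j-1}n\le8\gamma$. Eq. (11) now yields

$$y_{j-1}\zeta\le2\gamma h+\kappa(3+16\gamma h)\le3\gamma h.$$

Set $y_j=y_{j-1}K_B$. Then (10) gives $y_jn\le4\gamma$, and (9) shows that the mass lost is at most $4\gamma h/Z\le4h/\ell$. This proves (8).

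We conclude that, for each state $i$, there is a slow vector $y=y_J$ with

$$h\,yn\le4,\qquad|y|\ge3/4,\qquad y\le\mathbf e_iR^q,\quad\text{where }q=k+1+J\le3k. \tag{12}$$

**Step (3): The perturbation.** Suppose that (6) fails, so that $\rho=1/\tau\le1/(16\ell)$. Consider the admissible pair

$$u'=u_{c^*+\rho,f},\qquad n'=n_{c^*+\rho,f},$$

and let $\xi=u+f-u'$. By Lemma 1(b), we have $E_i[D_c]\le\ell$ for all $c>c^*$. By Lemma 1(a), $u_c$ is continuous in $c$. Parts (a) and (c) of Lemma 1 therefore give

$$0\le\xi\le u_{c^*}-u_{c^*+2\rho}\le2\rho\ell\le1/8.$$

Since $n'=n+\rho+(I-P)f-(I-P)\xi$, any $y$ as in (12) satisfies

$$h\,yn'\le4+2\rho h+1/8\le5.$$

Apply Lemma 6 to $u'-u=f-\xi$. The average $y(f-\xi)/|y|$ is within $12\kappa/|y|\le2/5$ of a constant that does not depend on $i$. Any two such averages thus differ by at most $4/5$.

On the other hand, $\|R^qf-f\|_\infty\le qh\rho\le3/256$. If $f(i)=0$, then (12) gives $yf/|y|\le1/64$. If $f(i)=1$, it gives $y(1-f)/|y|\le1/64$. The corresponding averages of $f-\xi$ differ by at least

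$$1-\frac1{32}-\frac18=\frac{27}{32}>\frac45.$$

This contradiction proves (6). □

## B Proof of Lemma 5

Let $\rho=|1-\omega|$, and suppose that $\rho\le c/(4000(H+c))$. Write $\mathcal K=\mathcal K_B$, and let $\sigma\in\mathcal K$ be the policy with $t_i=1/2$ on $B$. A transition that has probability zero under $\sigma$ has probability zero under every policy in $\mathcal K$.

We call a nonzero vector $\varphi\ge0$ a *trap* if

$$P_{\sigma'}\varphi\ge\varphi-\rho\|\varphi\|_\infty,\qquad\text{for all }\sigma'\in\mathcal K.$$

We call a probability vector $q$ *nearly invariant* if $qP_\sigma\ge(1-\rho)q$.

**Step (1): If $\varphi$ is a trap and $q$ is nearly invariant, then $q\varphi\ge\frac34\|\varphi\|_\infty$.**

Normalize so that $\|\varphi\|_\infty=1$, and let $\Gamma=\{\varphi\ge7/8\}$. Choose $\sigma^1\in\mathcal K$ with $|\lambda_{\sigma^1}-\lambda_\sigma|\ge c/2$. Let $\sigma^2\in\mathcal K$ agree with $\sigma^1$ on $\Gamma$, and with $\sigma$ elsewhere.

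On $\Gamma$, we have $(I-P_{\sigma^2})(v_{\sigma^2}-v_{\sigma^1})=\lambda_{\sigma^1}-\lambda_{\sigma^2}$. Let $T$ be the exit time from $\Gamma$ under $\sigma^2$. Optional stopping gives

$$|\lambda_{\sigma^1}-\lambda_{\sigma^2}|\;E[\min\{T,j\}]\le2H,\qquad\text{for all }j.$$

Start from a state with $\varphi=1$. If $E[T]$ is finite, then $7/8\ge E[\varphi(i_T)]\ge1-\rho E[T]$. Thus $E[T]\ge1/(8\rho)$ in all cases, and

$$|\lambda_{\sigma^1}-\lambda_{\sigma^2}|\le16H\rho\le c/4.$$

It follows that $|\lambda_{\sigma^2}-\lambda_\sigma|\ge c/4$. Apply the same optional stopping argument to $\sigma^2$ and $\sigma$, which agree outside $\Gamma$. It shows that, under $\sigma$, the mean time to enter $\Gamma$ is at most $8H/c$ from every state.

Let $M=\lceil128H/c\rceil$. The set $\Gamma$ is entered by time $M$ with probability at least $15/16$. Since $\varphi(i_j)+\rho j$ is a submartingale, we get $P_\sigma^M\varphi\ge105/128-\rho M$. Also, $qP_\sigma^M\ge(1-\rho)^Mq$ implies that $qP_\sigma^M\varphi\le q\varphi+\rho M$. Therefore,

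$$q\varphi\ge\frac{105}{128}-2\rho M\ge\frac{105}{128}-\frac{256}{4000}>\frac34.$$

Taking $q=\pi_\sigma$, we see in particular that no two traps have disjoint supports.

**Step (2): A common eigenvector on a subset.** Rado's theorem [Rad42] states the following. Given finitely many finite sets of vectors, we can select linearly independent representatives, one from each set, if and only if the union of any $j$ of the sets spans a space of dimension at least $j$.

For each state $i$, consider the one or two rows of $\omega I-P_{\sigma(t)}$ that correspond to the extreme values of $t_i$ allowed in $\mathcal K$. By hypothesis, no selection is independent over $\mathbb C$. Hence there is a set $S_0\subset S$ such that the rows of $\omega I-P_{\sigma'}$ indexed by $S_0$, taken over all $\sigma'\in\mathcal K$, span a space of dimension less than $|S_0|$.

This gives a nonzero column vector $F$ and a nonzero row vector $y$, both vanishing outside $S_0$, such that

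$$P_{\sigma'}F=\omega F\ \text{ on }S_0,\ \text{ for all }\sigma'\in\mathcal K,\qquad\qquad yP_\sigma=\omega y. \tag{13}$$

Because $\omega\ne1$, the entries of $y$ sum to zero.

**Step (3): The eigenvalue is real.** Scale $F$ so that $\|F\|_\infty=1$ and some entry equals $1$. By (13), the positive part of $\operatorname{Re}F$ is a trap.

Let $\hat P$ be the restriction of $P_\sigma$ to $S_0\times S_0$. Its spectral radius $\eta$ is at least $|\omega|\ge1-\rho$. By the Perron–Frobenius theorem, there is a probability vector $q$ on $S_0$ with $q\hat P=\eta q$. Extended by zero, $q$ is nearly invariant. Step (1) gives $q\operatorname{Re}F\ge3/4-1/4>0$. Since $\eta\,qF=q\hat PF=\omega\,qF$, we conclude that $\omega=\eta=1-\rho$.

**Step (4): The contradiction.** We can now replace $F$ by its real part, and take $y$ to be real. By (13), the positive and negative parts of $F$ satisfy $P_{\sigma'}F^\pm\ge\omega F^\pm$. Each of them is therefore zero or a trap. Their supports are disjoint and $F^+\ne0$, so $F\ge0$.

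The vectors $y^+$ and $y^-$ are both nonzero, and satisfy $y^\pm P_\sigma\ge\omega y^\pm$. After normalization, both are nearly invariant. In particular, $y^+F>0$.

By (13), we have $(y^+P_\sigma-\omega y^+)F=0$, and both factors are nonnegative. Hence $P_\sigma(i,j)=0$ whenever $y(i)>0$, $y(j)\le0$, and $F(j)>0$. The same then holds for every policy in $\mathcal K$.

Let $\varphi$ equal $F$ on $\{y>0\}$, and zero elsewhere. It is nonzero, because $y^+F>0$. On $\{y>0\}$, we have $P_{\sigma'}\varphi=P_{\sigma'}F=\omega\varphi$ for all $\sigma'\in\mathcal K$. Thus $\varphi$ is a trap. But $y^-\varphi=0$, which contradicts Step (1). □
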